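# The Minimax Rate of Robust Bayesian Optimization with Unobserved Uncertain Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Bayesian Optimization (BO) seeks the input with the best expected value when every query is displaced by a hidden random perturbation. Existing guarantees treat the resulting fluctuations as noise and are expressed through the information gain $\gamma_n$ of a kernel on distributions, such as the Maximum Mean Discrepancy (MMD) kernel. In this paper, we show that the fluctuations carry enough information to change the optimal exponent. For a periodic function of Sobolev smoothness $s$ in dimension $d$ and a regular input distribution of smoothness $\beta$, the minimax robust regret is $n^{-\kappa/(2\kappa+d)}$ up to logarithms, where
$$\kappa=s+\beta-\tfrac d2\min\{1,s/\beta\}.$$
This equals $\sqrt{\gamma_n/n}$ for $\beta\le s$ and is polynomially smaller for $\beta>s$. The optimal algorithm uses squared responses to rule out hidden peaks, and the lower bound shows that higher moments add nothing. We also construct two input distributions with identical MMD geometry and different minimax exponents, and prove that cumulative regret can be polynomially smaller than $\sqrt{n\gamma_n}$.

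## 1 Introduction

BO is a standard approach to optimizing expensive black-box functions. In manufacturing and control, a requested input $x$ is often executed as $x+\xi$, and the perturbation $\xi$ is never observed. The target is then the maximizer of $g(x)=\mathbb E f(x+\xi)$. A basic question is how many evaluations this takes, and how the answer depends on the distribution of $\xi$.

The prevailing approach builds a Gaussian Process (GP) over input distributions. Oliveira et al. [1] and Kirschner and Krause [2] use inner products of kernel mean embeddings. Yang et al. [3], our starting point, use an MMD kernel. They bound the regret by its information gain $\gamma_n$ and note that the dependence of $\gamma_n$ on the input distribution is hard to determine. These analyses absorb $f(x+\xi)-g(x)$ into the noise, which turns the problem into a kernel bandit for $g$. That problem is essentially solved. Cumulative regret $\tilde O(\sqrt{n\gamma_n})$ is attainable [4, 5], and Ma and Scarlett [6], extending [7], prove a lower bound $\Omega(\sqrt{n\gamma_n/\log n})$ for every non-constant continuous kernel on a compact domain. Their bound concerns responses of the form $g(x)+\text{Gaussian noise}$, so it does not say whether the reduction loses anything.

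In statistics, this observation model is called Berkson regression. Nonparametric methods deconvolve the conditional mean [8, 9], Wang [10] uses two conditional moments to fit parametric models, and Ramdas et al. [11] find minimax rates for actively learning a threshold. We are not aware of a result in which higher moments improve a nonparametric minimax exponent.

In this work, we determine the minimax rate and show that the reduction does lose a power of $n$. A narrow peak of $g$ requires a much taller spike of $f$. Averaging nearly cancels that spike in the mean response, but cannot cancel its square. Our algorithm tests whole regions for such spikes (Sec. 3). We prove a matching lower bound, show that MMD does not determine the rate, and obtain a gain in cumulative regret as well (Sec. 4). Sec. 5 evaluates the exponents for common input distributions.

## 2 Problem Formulation

In this section, we state the optimization problem and recall the benchmark given by GP surrogates.

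### 2.1 Optimization with Input Uncertainty

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $e(t)=e^{2\pi it}$ and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. For $s>d/2$, the unknown real function belongs to
$$\mathcal F=\Big\{f:\ \|f\|_{H^s}^2=\sum_{\omega\in\mathbb Z^d}\langle\omega\rangle^{2s}|\hat f(\omega)|^2\le1\Big\}.$$
This is the unit RKHS ball of the periodic Matérn kernel with parameter $s-d/2$. At step $t$, a possibly randomized algorithm chooses $x_t$ and observes only
$$y_t=f(x_t+\xi_t)+\zeta_t,\qquad \xi_t\sim P_0,\quad\zeta_t\sim\mathcal N(0,\sigma^2).$$
All noise variables are independent, and $s$, $P_0$ and $\sigma>0$ are known. We write $P_x$ for the law of $x+\xi$.

The operator $TF(x)=\mathbb EF(x+\xi)$ has Fourier multiplier $\varphi(\omega)=\mathbb Ee(\omega\cdot\xi)$, and the objective is $g=Tf$. After $n$ queries the algorithm returns a point $\tilde x$. The minimax *robust regret* and the *cumulative regret* are
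$$r_n^*(P_0)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}\mathbb E[\max g-g(\tilde x)],\qquad R_n=\sum_{t=1}^n(\max g-g(x_t)).$$
Constants in $\lesssim$ and $\asymp$ may depend on $d,s,\sigma,P_0$ and kernel parameters. The symbols $\tilde O$ and $\tilde\Theta$ also hide logarithms.

### 2.2 Bayesian Optimization over Distributions

The surrogates of [1] and [3] use, respectively, the kernels
$$k_{\rm lin}(x,x')=\sum_\omega\langle\omega\rangle^{-2s}|\varphi(\omega)|^2e(\omega\cdot(x-x')),\qquad k_{\rm MMD}(x,x')=e^{-\alpha\,\mathrm{MMD}^2(P_x,P_{x'})},$$
with $\alpha>0$. For either kernel, $\gamma_n$ is the maximum of $\frac12\log\det(I+\sigma^{-2}K)$ over Gram matrices $K$ of $n$ points. Both kernels depend on $P_0$ only through $|\varphi|$.

## 3 Proposed Method

The method is designed for $|\varphi(\omega)|\asymp\langle\omega\rangle^{-\beta}$ with $\beta>s$, under Assumption 2 below. We first explain how to measure local averages of $f$ and $f^2$ (Sec. 3.1), and then use them to decide where fine resolution is needed (Sec. 3.2).

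### 3.1 Probing through the Uncertain Inputs

Given a test function $u$, let $v$ satisfy
$$\int v\,TF=\int uF\qquad\text{for all continuous }F.\tag{1}$$
A *probe* of $u$ draws a query $x$ from the density $|v|/\|v\|_1$ and records
$$X=\|v\|_1\operatorname{sgn}(v(x))\,y,\qquad X^{(2)}=\|v\|_1\operatorname{sgn}(v(x))\,(y^2-\sigma^2).$$
Then $\mathbb EX=\int uf$ and $\mathbb EX^{(2)}=\int uf^2$. Both variables have second moment $O(\|v\|_1^2)$. We aggregate probes by median-of-means, which reaches accuracy $t$ with probability $1-\delta$ from $O((1+\|v\|_1^2/t^2)\log(1/\delta))$ probes.

### 3.2 Screening by Local Energy

Fix an integer $r>\beta$ and a periodized Daubechies basis $(\psi_\lambda)$ of class $C^r$, with vanishing moments of degree below $r$ [12]. Let $\mathcal I_j$ index level $j\ge0$, with the constant function included at level $0$. Each $\psi_\lambda$ of level $j$ is supported within $O(2^{-j})$ of a grid point, called its node. Put $\theta_\lambda=\langle f,\psi_\lambda\rangle$.

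For a small target accuracy $\epsilon$, set $\kappa=s+\beta-\frac{ds}{2\beta}$ and choose
$$N=2^J\asymp\epsilon^{-1/\kappa},\qquad M=2^{j_0}\asymp N^{1-s/\beta},\qquad 2^L\asymp\epsilon^{-1/(s+\beta-d/2)},\qquad\tau_j=\epsilon\,2^{j(\beta-d/2)}.$$
An error of $\tau_j$ in every coefficient of level $j$ changes $g$ by $O(\epsilon)$.

Partition the torus into $M^d$ cubes $W$, called windows. Let $0\le\chi_W\le1$ be rescaled copies of a smooth cutoff, equal to $1$ on the concentric cube $2W$ and supported in $3W$. For $i\ge j_0$, define
$$Q_i(W)=\sum_{\lambda\in\mathcal I_i}\langle\chi_Wf,\psi_\lambda\rangle^2,$$
where the sum for $i=j_0$ also includes the scaling functions of that level. Parseval's identity gives
$$\sum_{i\ge j}Q_i(W)=\int\chi_W^2f^2-\sum_{j_0\le i<j}Q_i(W).\tag{2}$$
The left side controls all fine coefficients in $W$, while the right side can be estimated without measuring any of them.

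**Algorithm.**

1. Estimate every $\theta_\lambda$ of level $j<J$ to within $\tau_j$. Declare all windows open.
2. For $j=J,\dots,L$ and each open window $W$, do the following.
   - From squared responses, compute $\tilde E$ with $0\le\tilde E-\int\chi_W^2f^2\le\tau_j^2/4$.
   - For $j_0\le i<j$, use the multilevel estimator of Lemma 2 to compute $\tilde Q_i$ with
   $$(1-2^{2(i-j)\beta})\,Q_i(W)-\tau_j^2/(4L)\le\tilde Q_i\le Q_i(W).$$
   - Set $U_j(W)=\tilde E-\sum_{j_0\le i<j}\tilde Q_i$. If $U_j(W)\le\tau_j^2$, close $W$. Otherwise, estimate to within $\tau_j$ every level-$j$ coefficient with node in $W$.
3. Set all remaining coefficients to zero. With $\tilde\theta_\lambda$ denoting the estimates, return a maximizer of $\tilde g=T\sum_\lambda\tilde\theta_\lambda\psi_\lambda$.

## 4 Theoretical Analysis

We use two conditions on the input distribution. The first allows singular and multimodal laws, as well as zeros of $\varphi$.

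**Assumption 1 (order $\beta\ge0$).** We have $|\varphi(\omega)|\lesssim\langle\omega\rangle^{-\beta}$, and $\sum_{N\le|\omega|\le2N}|\varphi(\omega)|^2\gtrsim N^{d-2\beta}$ for all large $N$.

Let $\Lambda_i$ be the Littlewood–Paley kernels, given by $\hat\Lambda_0=\varrho$ and $\hat\Lambda_i(\omega)=\varrho(2^{-i}\omega)-\varrho(2^{1-i}\omega)$. Here $\varrho$ is smooth, radially nonincreasing, equal to $1$ for $|\omega|\le1$ and equal to $0$ for $|\omega|\ge2$.

**Assumption 2 (regular of order $\beta$).** The multiplier $\varphi$ has no zeros, $\|T\Lambda_i\|_1\lesssim2^{-i\beta}$, and $\|T^{-1}\Lambda_i\|_1\lesssim2^{i\beta}$.

**Remark.** Assumption 2 implies $|\varphi(\omega)|\asymp\langle\omega\rangle^{-\beta}$, and hence Assumption 1. It holds if $\varphi$ has no zeros and, outside a finite set, agrees with a smooth function on $\mathbb R^d$ satisfying $|\varphi|\gtrsim\langle\omega\rangle^{-\beta}$ and $|\partial^\alpha\varphi|\lesssim_\alpha\langle\omega\rangle^{-\beta-|\alpha|}$. Indeed, the functions $2^{\pm i\beta}(\varphi^{\pm1}\hat\Lambda_i)(2^i\cdot)$ then have a common compact support and uniformly bounded derivatives, so their inverse transforms are bounded in $L^1$. This covers gamma and chi-squared laws for $d=1$. In every dimension it covers the Laplace and variance-gamma laws $\varphi(\omega)=(1+\mu|\omega|^2)^{-\beta/2}$.

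Define, with $s/0=\infty$,
$$\kappa_0=s+\beta-\frac d2,\qquad\kappa=s+\beta-\frac d2\min\Big\{1,\frac s\beta\Big\}.$$
We first record the information-gain benchmark. Sharp orders for exact inputs are given in [13].

**Proposition 1.** *Under Assumption 1, both $k_{\rm lin}$ and $k_{\rm MMD}$ have $\gamma_n\asymp n^{d/(2s+2\beta)}$. Thus $\sqrt{\gamma_n/n}\asymp n^{-\kappa_0/(2\kappa_0+d)}$.*

Our main result replaces $\kappa_0$ by $\kappa$.

**Theorem 1 (Minimax rate).** *Under Assumption 2, for all $d\ge1$ and $s>d/2$,*
$$r_n^*(P_0)=\tilde\Theta\big(n^{-\kappa/(2\kappa+d)}\big).$$
*In particular, $r_n^*$ is polynomially smaller than $\sqrt{\gamma_n/n}$ if and only if $\beta>s$.*

The upper bound is proved in Appendix B.2. The lower bound does not need regularity and is part of the next result, proved in Appendix B.3.

**Theorem 2 (General input distributions).** *Under Assumption 1,*
$$n^{-\kappa/(2\kappa+d)}\lesssim r_n^*(P_0)\le\tilde O\big(n^{-\kappa_0/(2\kappa_0+d)}\big).$$
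*The two exponents coincide when $\beta\le s$.*

For $\beta>s$, the usual hard instance, a single bump on a zero background, is exposed by its second moment. We instead place the bump in an oscillating background, and adjust the background to hide each moment over a different spatial scale.

Both ends of Theorem 2 are attained, and MMD cannot tell which applies (Appendix B.4).

**Theorem 3 (MMD does not determine the rate).** *Let $\beta>\max\{s,d\}$. There are symmetric input distributions $P^+$ and $P^-$ of order $\beta$, with continuous densities, such that:*

1. *$\mathrm{MMD}(P^+_x,P^+_{x'})=\mathrm{MMD}(P^-_x,P^-_{x'})$ for all $x,x'$ and every continuous translation-invariant base kernel;*
2. *they generate the same class of objectives $T\mathcal F$;*
3. *$r_n^*(P^+)=\tilde\Theta(n^{-\kappa/(2\kappa+d)})$, whereas $r_n^*(P^-)=\tilde\Theta(n^{-\kappa_0/(2\kappa_0+d)})$.*

We finally consider cumulative regret. Returning a uniformly chosen past query shows that $\sup_f\mathbb ER_n\ge nr_n^*$, so $\sqrt{n\gamma_n}$ cannot be improved when $\beta\le s$. For smoother noise it can, even though screening queries suboptimal points (Appendix B.5).

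**Theorem 4 (Cumulative regret).** *Let $d=1$, let $s\ge1$ and $\beta\ge4s^2$ be integers, and let $P_0$ be a gamma law of shape $\beta$, taken modulo $1$. There are $c>0$ and an algorithm with*
$$\sup_{f\in\mathcal F}\mathbb ER_n\lesssim n^{-c}\sqrt{n\gamma_n}.$$

By [6], this is impossible with responses $g(x)+\zeta$. The actual responses have the same mean and at least as much variance, yet they are polynomially more useful.

## 5 Evaluation

We evaluate the theorems for $d=s=1$. The table gives the exponent $a$ in the robust regret $n^{-a}$. The beta and chi-squared shapes are those used in the experiments of [3].

| Input distribution | $\beta$ | Information-gain exponent | Minimax exponent |
|---|---|---|---|
| Beta$(0.4,0.2)$ | $1/5$ | $7/24$ | $7/24$ |
| $\chi^2$, $0.5$ degrees of freedom | $1/4$ | $3/10$ | $3/10$ |
| Uniform on a proper subinterval | $1$ | $3/8$ | $3/8$ |
| Laplace | $2$ | $5/12$ | $11/26$ |
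| $\chi^2$, $7$ degrees of freedom | $7/2$ | $4/9$ | $61/136$ |

Both regimes therefore occur among ordinary noise models. The numerical gaps are small, and we make no claim about performance at small budgets.

## 6 Discussion and Conclusion

We have determined the minimax robust regret under regular input noise, up to logarithms. Modeling only the mean response is rate-optimal until the noise becomes smoother than the function. Beyond that point, the second moment improves the exponent, no further moment does, and the rate depends on the phase of the characteristic function, which translation-invariant MMD discards.

Several questions remain. We do not determine the exact cumulative-regret exponent for $\beta>s$. Our results assume a periodic domain and a known, location-independent perturbation law. The gain also uses the homogeneity of the output noise, since the algorithm attributes changes in variance to $f$. It would be interesting to treat boundaries and location-dependent input laws, and to learn whether a Bayesian method with the exact mixture likelihood attains the new rate.

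## A Estimator Error Bounds

The first lemma bounds the cost of a probe and the effect of coefficient errors.

**Lemma 1.** *Let Assumption 2 hold, and let $j\ge0$.*

*(a) If $u\in C^r$ and $\|\partial^\alpha u\|_1\le A2^{j|\alpha|}$ for $|\alpha|\le r$, then (1) has a solution with $\|v\|_1\lesssim A2^{j\beta}$.*

*(b) $\big\|T\sum_{\lambda\in\mathcal I_j}c_\lambda\psi_\lambda\big\|_\infty\lesssim2^{j(d/2-\beta)}\max_\lambda|c_\lambda|$.*

*Proof.* Put $\Lambda_i'=\Lambda_{i-1}+\Lambda_i+\Lambda_{i+1}$ with $\Lambda_{-1}=0$, so that $u=\sum_i\Lambda_i*\Lambda_i'*u$.

(a) Taylor's formula gives $\|\Lambda_i'*u\|_1\lesssim A\min\{1,2^{(j-i)r}\}$. Set $v=\sum_i((T^*)^{-1}\Lambda_i)*\Lambda_i'*u$. Since $(T^*)^{-1}\Lambda_i$ is the reflection of $T^{-1}\Lambda_i$,
$$\|v\|_1\lesssim A\sum_i2^{i\beta}\min\{1,2^{(j-i)r}\}\lesssim A2^{j\beta},\qquad T^*v=u.$$

(b) Let $u=\sum c_\lambda\psi_\lambda$. Bounded overlap and vanishing moments give $\|\Lambda_i'*u\|_\infty\lesssim2^{jd/2}\max|c_\lambda|\min\{1,2^{(i-j)r}\}$. Multiply by $\|T\Lambda_i\|_1\lesssim2^{-i\beta}$ and sum over $i$. ∎

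The second lemma estimates a sum of squares without resolving its terms. It uses the telescoping idea of multilevel Monte Carlo [14]. See [15] for related functional estimation in bandits.

**Lemma 2.** *Suppose that for each $i\le D$ we can draw independent samples with mean $\theta_i$ and second moment at most $\rho^2$. Let $Q=\sum_i\theta_i^2$, $\eta\in(0,1]$, $t>0$, $\delta\in(0,\frac12)$ and $m_0=2+D\rho^2/(\eta t)$. Then $O(m_0\log^3m_0\,\log(1/\delta))$ samples suffice to compute $\tilde Q$ such that, with probability at least $1-\delta$,*
$$(1-\eta)Q-t\le\tilde Q\le Q.$$

*Proof.* Rescale so that $\rho=1$, and put $q=Q/D$. Let $m=2^{\ell_*}\ge2$.

For an index $i$ and $0\le\ell\le\ell_*$, use $O(2^\ell\log m)$ samples to estimate $\theta_i$ within $\frac122^{-\ell/2}$, with failure probability at most $m^{-2}$. Let $B_\ell$ indicate that the estimate exceeds $2^{-\ell/2}$ in absolute value, and set $B_{-1}=0$. Draw $i$ uniformly and form
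$$Z_\ell=(B_\ell-B_{\ell-1})\,\bar X\bar X',$$
where $\bar X$ and $\bar X'$ are means of $2^\ell$ fresh samples each. The expectations telescope to $\mathbb E[\theta_i^2B_{\ell_*}]$. When $\theta_i^2>9/(4m)$, we have $B_{\ell_*}=1$ with probability at least $1-m^{-2}$. Hence
$$\Big|q-\sum_\ell\mathbb EZ_\ell\Big|\lesssim1/m.$$

If the estimates behind $B_\ell$ and $B_{\ell-1}$ are accurate and $B_\ell\ne B_{\ell-1}$, then $\frac122^{-\ell/2}\le|\theta_i|\le3\cdot2^{-\ell/2}$. It follows that
$$\mathbb E[Z_\ell^2\mid i]\le(\theta_i^2+2^{-\ell})^2\,\mathbb P(B_\ell\ne B_{\ell-1}\mid i)\lesssim2^{-\ell}\theta_i^2+m^{-2}.$$
Average $m2^{-\ell}$ independent copies of $Z_\ell$ and sum over $\ell$. This uses $O(m\log^2m)$ samples and has mean squared error $O((q/m+m^{-2})\log m)$. By Chebyshev's inequality and the arithmetic–geometric mean inequality, the error is at most $\eta q/2+C\log m/(\eta m)$ with probability at least $3/4$.

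Choose $m\asymp m_0\log m_0$ so that the last term is at most $t/(2D)$. Multiplying by $D$ and taking the median of $O(\log(1/\delta))$ repetitions gives $Q'$ with $|Q'-Q|\le(\eta Q+t)/2$. Return $\tilde Q=(Q'-t/2)/(1+\eta/2)$. ∎

## B Proofs of Section 4

### B.1 Proof for Proposition 1

The kernel $k_{\rm MMD}$ is a constant multiple of $\exp(2\alpha k_{\rm lin})$. Sequences of size $O(\langle\omega\rangle^{-2s-2\beta})$ form a Banach algebra under convolution, because $2s+2\beta>d$. The Fourier coefficients $\lambda_\omega$ of either kernel therefore satisfy
$$\langle\omega\rangle^{-2s}|\varphi(\omega)|^2\lesssim\lambda_\omega\lesssim\langle\omega\rangle^{-2s-2\beta}.$$
Let $N=n^{1/(2s+2\beta)}$. Hadamard's inequality in the Fourier feature space gives $2\gamma_n\le\sum_\omega\log(1+n\lambda_\omega/\sigma^2)\lesssim N^d$.

Conversely, take the regular grid with $m=\lfloor n^{1/d}\rfloor$ points per side. Its Gram matrix has a separate eigenvalue of size at least $m^d\lambda_\omega$ for each $|\omega|_\infty<m/2$. Since $N=o(m)$, and $n\lambda_\omega\lesssim1$ for $|\omega|\ge N$, we obtain $\gamma_n\gtrsim\sum_{N\le|\omega|\le2N}n\lambda_\omega\gtrsim N^d$. ∎

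### B.2 Proof for Theorem 1

Theorem 2 gives the lower bound, and also the upper bound for $\beta\le s$. Let $\beta>s$. The parameters of Sec. 3.2 satisfy
$$(M/N)^\beta\asymp N^{-s},\qquad\tau_J^2\asymp N^{-2s}M^{-d},\qquad\epsilon^{-2}(N/M)^d\asymp N^{2s+2\beta}.\tag{3}$$
The algorithm computes at most polynomially many estimates in $1/\epsilon$. At logarithmic cost, all of them meet their stated accuracy with probability at least $1-\epsilon$. We work on this event.

**Accuracy.** Suppose $W$ closes at level $j$. By (2), $\sum_{i\ge j}Q_i(W)\le U_j(W)\le\tau_j^2$. For small $\epsilon$, a wavelet of level $i\ge J$ with node in $W$ is supported in $2W$, so $\theta_\lambda=\langle\chi_Wf,\psi_\lambda\rangle$. For $i\ge j$ this gives $|\theta_\lambda|\le\tau_j\le\tau_i$, since $\beta>d/2$.

Thus $|\tilde\theta_\lambda-\theta_\lambda|\le\tau_i$ at every level $i\le L$. At higher levels, $|\theta_\lambda|\lesssim2^{-is}$. Lemma 1(b) yields
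$$\|\tilde g-g\|_\infty\lesssim L\epsilon+\sum_{i>L}2^{-i\kappa_0}\lesssim L\epsilon.\tag{4}$$

**Cost of one window.** By Lemma 1(a), probes of $\psi_\lambda$ and of $\chi_W\psi_\lambda$ at level $i$ have $\|v\|_1\lesssim2^{i(\beta-d/2)}$. Estimating one coefficient within $\tau_i$ therefore costs $\tilde O(\epsilon^{-2})$, and Step 1 costs $\tilde O(\epsilon^{-2}N^d)$.

Consider an open window at level $j$. The sum $Q_i(W)$ involves $D\lesssim(2^i/M)^d$ basis functions that meet $3W$. Apply Lemma 2 with $\eta=2^{2(i-j)\beta}$ and $t=\tau_j^2/(4L)$. The cost is
$$\tilde O\Big(\frac{(2^i/M)^d\,2^{i(2\beta-d)}}{2^{2(i-j)\beta}\,\tau_j^2}\Big)=\tilde O\big(\epsilon^{-2}(2^j/M)^d\big).\tag{5}$$
A probe of $\chi_W^2$ has $\|v\|_1\lesssim M^{\beta-d}$. By (3), computing $\tilde E$ costs at most
$$\tilde O(M^{2\beta-2d}\tau_J^{-4})=\tilde O(N^{2s+2\beta})=\tilde O(\epsilon^{-2}(N/M)^d).$$
The window contains $O((2^j/M)^d)$ nodes of level $j$. Hence (5) bounds its entire cost at this level.

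**Number of open windows.** We claim that for $i\ge j_0$,
$$\sum_WQ_i(W)\lesssim2^{-2is}+(M2^{-i})^{2\beta}.\tag{6}$$
For $i=j_0$, this follows from $\sum_W\chi_W^2\lesssim1$. For $i>j_0$, write $f=f_1+f_2$, where $f_1$ contains the frequencies $|\omega|\le2^i$. Then $\sum_W\|\chi_Wf_2\|_2^2\lesssim2^{-2is}$. The wavelet estimate $\sum_{\lambda\in\mathcal I_i}\langle F,\psi_\lambda\rangle^2\lesssim2^{-2ir}\|\nabla^rF\|_2^2$ and the Leibniz rule bound the contribution of $f_1$ by a constant times
$$2^{-2ir}\sum_{|\omega|\le2^i}(M+|\omega|)^{2r}|\hat f(\omega)|^2\lesssim(M2^{-i})^{2r}+2^{-2is}.$$
Since $r>\beta>s$, this proves (6).

The accuracy of $\tilde E$ and $\tilde Q_i$ gives
$$U_j(W)\le\frac{\tau_j^2}2+\sum_{i\ge j_0}\min\{1,2^{2(i-j)\beta}\}\,Q_i(W).$$
By (6), the last term summed over $W$ is $O(2^{-2js}+L(M2^{-j})^{2\beta})$. This is $O(L2^{-2js})$, because (3) gives $(M2^{-j})^\beta\asymp N^{-s}(N2^{-j})^\beta\le2^{-js}$ for $j\ge J$. The number of windows still open after level $j$ is therefore
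$$O(L2^{-2js}\tau_j^{-2})=O\big(LM^d(N2^{-j})^{2s+2\beta-d}\big).$$

**Total cost.** Combining this count with (5), and using $s+\beta>d$, the number of queries is
$$\tilde O\Big(\epsilon^{-2}N^d\sum_{j\ge J}(N2^{-j})^{2s+2\beta-2d}\Big)=\tilde O(\epsilon^{-2-d/\kappa}).$$
Take $\epsilon=n^{-\kappa/(2\kappa+d)}\log^Cn$, with $C$ large enough that this is at most $n$. If the budget runs out, return any point. This can happen only on the failure event, which contributes $O(\epsilon)$ to the expected regret. Now (4) proves the theorem. ∎

### B.3 Proof for Theorem 2

**Upper bound.** Assumption 1 gives $\|g\|_{H^{s+\beta}}\lesssim1$. Use tensor polynomial interpolation of a fixed degree $m>s+\beta$ on cubes of side $h$. Its error on $e(\omega\cdot x)$ is $O(\min\{1,h|\omega|\}^m)$, so by Cauchy–Schwarz its uniform error on $g$ is $O(h^{\kappa_0})$. Take $h\asymp\epsilon^{1/\kappa_0}$ and estimate $g$ within $\epsilon$ at each node. This gives uniform error $O(\epsilon)$ from $\tilde O(\epsilon^{-2-d/\kappa_0})$ queries.

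**A testing lemma.** The lower bound combines the change of measure used for kernel bandits [6, 7] with moment matching for Gaussian mixtures, as in [16]. Let $\Gamma$ be $\mathbb T^d$ or a finite subgroup, let $z$ be uniform on $\Gamma$, and put
$$\|F\|_\Gamma^2=\sup_x\mathbb E_z|F(x-z)|^2.$$

**Lemma 3.** *Let $f\in\mathcal F$ with $\|f\|_\infty\le A\le1$. Let $(\nu_x)$ be probability laws on $[-A,A]$ with moments $m_k(x)$, such that $\nu_{x+z}=\nu_x$ for $z\in\Gamma$. Suppose that, for an integer $K\ge1$ and some $\epsilon\ge2\delta>0$,*
$$A^{K+1}\le\delta,\qquad\max_{1\le k\le K}\|T(f^k)-m_k\|_\Gamma\le\delta,\qquad\max Tf\ge\sup m_1+2\epsilon.$$
*Then $r_n^*\ge\epsilon/2$ whenever $n\le c(K,\sigma)\delta^{-2}$.*

*Proof.* For $|v|\le1$, the likelihood ratio $\exp((yv-v^2/2)/\sigma^2)$ is at least $ce^{-C|y|}$, and its first $K+1$ derivatives in $v$ are bounded by $Ce^{C|y|}$. Taylor expansion in $v$ and the inequality $\mathrm{KL}\le\chi^2$ give, for laws $\nu,\nu'$ on $[-A,A]$,
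$$\mathrm{KL}\big(\nu*\mathcal N(0,\sigma^2)\,\|\,\nu'*\mathcal N(0,\sigma^2)\big)\lesssim\sum_{k=1}^K|m_k(\nu)-m_k(\nu')|^2+A^{2K+2}.$$
Fix an algorithm and compare two joint laws of $z$ and its transcript. Under $\mathbb P_1$, the black box is $f(\cdot-z)$. Under $\mathbb P_*$, the response at $x$ has law $\nu_x*\mathcal N(0,\sigma^2)$, so the transcript is independent of $z$. The chain rule and the invariance of $\nu_x$ give $\mathrm{KL}(\mathbb P_*\|\mathbb P_1)\lesssim n\delta^2$.

Let $G=\{Tf(\tilde x-z)>\sup m_1+\epsilon\}$. Chebyshev's inequality gives $\mathbb P_*(G)\le\delta^2/\epsilon^2\le1/4$. For small $c$, Pinsker's inequality gives $\mathbb P_1(G)\le1/2$. Outside $G$ the regret is at least $\epsilon$. ∎

**Parameters.** For a large integer $N$, let $\Gamma=N^{-1}\mathbb Z^d/\mathbb Z^d$ and
$$b=c_0N^{-s},\qquad R=N^{d\min\{1,s/\beta\}},\qquad a=b\sqrt R,\qquad\delta=aN^{-\beta-d/2},$$
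where $c_0\le1$ is a small constant. Then $aN^{-\beta}=c_0N^{-\kappa}$. Since $s>d/2$, the number $a$ decays polynomially in $N$. Fix $K\ge2$ with $a^{K+1}=o(\delta)$, and an integer $r>\beta$.

**Bumps.** Partition $\{0,\dots,K^r-1\}$ into sets $V_1,\dots,V_K$ according to the base-$K$ digit sum modulo $K$. Prouhet's theorem [17] states that these sets have equal power sums of every degree below $r$. Let $\psi=\Delta^r\psi_0$, where $\psi_0\ge0$ is a nonzero smooth function with compact support in $(0,K^{-r})^d$. Define
$$\Psi_i(x)=\sum_{v\in V_i}\psi\big(x-(vK^{-r},0,\dots,0)\big).$$
These functions have disjoint supports in $(0,1)^d$. Each $\Psi_i$, and each difference $\Psi_i^k-\Psi_1^k$ with $k\ge1$, has vanishing moments of degree below $r$. Also, $\hat\Psi_1$ has no zeros in a punctured neighborhood of the origin.

For $c:\mathbb Z_N^d\to\mathbb R$ and a fixed $G\in C_c^\infty((0,1)^d)$, write
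$$[c,G](x)=\sum_pc(p)\,G(Nx-p).$$
Its Fourier coefficients are $N^{-d}\hat c(\omega)\hat G(\omega/N)$, where $\hat c(\omega)=\sum_pc(p)e(-\omega\cdot p/N)$. Norms of sequences are taken with counting measure. Parseval's identity gives $\|[c,G]\|_{H^s}\lesssim N^{s-d/2}\|c\|_2$. Parseval's identity on $\Gamma$, followed by Cauchy–Schwarz in each residue class modulo $N$, gives
$$\|F\|_\Gamma^2\lesssim\sum_\omega\langle\omega/N\rangle^{2d}|\hat F(\omega)|^2.\tag{7}$$
If $G$ has vanishing moments of degree below $r$, then $|\varphi(\omega)\hat G(\omega/N)|\lesssim N^{-\beta}\langle\omega/N\rangle^{-2d}$. For such $G$, (7) and $\|F\|_\infty\le N^{d/2}\|F\|_\Gamma$ imply
$$\|T[c,G]\|_\Gamma\lesssim N^{-\beta-d/2}\|c\|_2,\qquad\|T[c,G]\|_\infty\lesssim N^{-\beta}\|c\|_2.\tag{8}$$

**The peak.** Let $F=T[\mathbf 1_{\{0\}},\Psi_1]$. Assumption 1, applied on a shell where $|\hat\Psi_1(\omega/N)|\gtrsim1$, gives $\|F\|_2^2\gtrsim N^{-d-2\beta}$. Some $x_0$ therefore satisfies $\sum_pF(x_0-p/N)^2\gtrsim N^{-2\beta}$. Thus there are a sequence $u$ with $\|u\|_2=1$ and a constant $c_2>0$ such that
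$$T[u,\Psi_1](x_0)\ge c_2N^{-\beta}.\tag{9}$$

**The background.** Let $c_1\in(0,1)$ be small. For $2\le k\le K$, let $\Omega_k$ be the largest cube $\{|\omega|_\infty\le m\}$ with at most $c_1N^dR^{1-k}$ lattice points, or the empty set if there is none. Let $w_k$ be the projection of the sequence $u^k$ onto the frequencies in $\Omega_k$. Since $|\widehat{u^k}|\le\|u^k\|_1\le1$, both $\|w_k\|_\infty$ and $\|w_k\|_2^2$ are at most $c_1R^{1-k}$.

For each $p$, consider the equations
$$\sum_{i=2}^K\big(t_i(p)^k-i^k\big)=-R^{k/2}w_k(p),\qquad k=2,\dots,K.\tag{10}$$
Each right side has supremum norm at most $c_1$ and $\ell^2$ norm at most $\sqrt{c_1R}$. At $t_i=i$, the Jacobian $(ki^{k-1})$ is a rescaled Vandermonde matrix and is invertible. For small $c_1$, the inverse function theorem gives solutions with
$$\|t_i-i\|_\infty\le Cc_1,\qquad\|t_i-i\|_2\le C\sqrt{c_1R},\tag{11}$$
where $C$ depends only on $K$. Define
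$$f_0=b\sum_{i=2}^K[i,\Psi_i],\qquad f=a[u,\Psi_1]+b\sum_{i=2}^K[t_i,\Psi_i].$$
Both functions are bounded by $O(a)$. Since $R\le N^d$, we have $\|f\|_{H^s}\lesssim N^{s-d/2}(a+bN^{d/2})\lesssim c_0$. So $f\in\mathcal F$ for small $c_0$.

The function $f_0$ is $\Gamma$-periodic, so (8) gives $\|Tf_0\|_\infty=\|Tf_0\|_\Gamma\lesssim bN^{-\beta}=o(aN^{-\beta})$. By (8), (9) and (11),
$$Tf(x_0)-\max Tf_0\ge\big(c_2-C'\sqrt{c_1}-o(1)\big)aN^{-\beta}\gtrsim N^{-\kappa},\tag{12}$$
once $c_1$ is fixed small enough.

**Hiding the moments.** We claim that $\|T(f^k-f_0^k)\|_\Gamma\lesssim\delta$ for $1\le k\le K$. For $k=1$ this follows from (8) and (11). For $k\ge2$, disjointness of the supports and (10) give
$$f^k-f_0^k=a^k[u^k-w_k,\Psi_1^k]+b^k\sum_{i=2}^K[t_i^k-i^k,\Psi_i^k-\Psi_1^k].$$
The sum contributes $O(\delta)$ by (8), because $b^k\|t_i^k-i^k\|_2\lesssim a$. The transform of $u^k-w_k$ vanishes on $\Omega_k$ and is bounded by $1$. By (7), the squared contribution of the first term is at most a constant times
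$$a^{2k}N^{-2d}\sum_{\omega\notin\Omega_k}\langle\omega\rangle^{-2\beta}\langle\omega/N\rangle^{-2s}.\tag{13}$$

If $\beta\le s$, the inequality $\langle\omega\rangle\le N\langle\omega/N\rangle$ bounds the sum by $O(N^{2s-2\beta})$. As $a\le1$, (13) is $O(\delta^2a^2N^{2s-d})=O(\delta^2)$.

If $\beta>s$, then $2\beta>d$ and the sum is $O((N^dR^{1-k})^{1-2\beta/d})$. This also holds when $\Omega_k$ is empty, since then $N^dR^{1-k}<1/c_1$. So (13) is at most a constant times
$$\delta^2\big(a^2R^{2\beta/d-1}\big)^{k-1}=\delta^2c_0^{2(k-1)}\le\delta^2.$$
This proves the claim.

Apply Lemma 3 with $\nu_x$ equal to the law of $f_0(x+\xi)$, and with a constant multiple of $\delta$. By (12), $r_n^*\gtrsim N^{-\kappa}$ whenever $n\le cN^{2\kappa+d}$. Choosing $N\asymp n^{1/(2\kappa+d)}$ completes the proof. ∎

### B.4 Proof for Theorem 3

We choose the signs of $\varphi$ so that a peak of $g$ comes from an oscillation of constant amplitude. Let
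$$\Phi(t)=t+\frac{\sin2\pi t}{16\pi},\qquad E_N(x)=\prod_{i=1}^de(N\Phi(x_i)),\qquad B_N=[3N/4,5N/4]^d.$$
The Fourier coefficients of $E_N$ are real because $\Phi$ is odd. Since $\Phi'\in[7/8,9/8]$, integration by parts shows that they are $O((N+|\omega|)^{-m})$ outside $B_N$, for every $m$. We also need the classical bound [18]
$$\sum_\omega|\hat E_N(\omega)|\gtrsim N^{d/2}.\tag{14}$$
It suffices to check this for $d=1$. On $I=[1/8,3/8]$ we have $|\Phi''|\gtrsim1$, so van der Corput's lemma bounds every Fourier coefficient of $\mathbf 1_IE_N$ by $O(N^{-1/2})$. Parseval's identity for $\langle E_N,\mathbf 1_IE_N\rangle=1/4$ then gives (14).

Set $\varphi^+(0)=1$ and $\varphi^+(\omega)=c\langle\omega\rangle^{-\beta}$ otherwise. As $\beta>d$, we can choose $c>0$ with $\sum_{\omega\ne0}\varphi^+(\omega)\le1$. The sets $\pm B_N$ are disjoint as $N$ ranges over powers of two. For $\omega\in B_N$, put
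$$\varphi^-(\omega)=\varphi^-(-\omega)=\varphi^+(\omega)\operatorname{sgn}\hat E_N(\omega),$$
with $\operatorname{sgn}0=1$, and let $\varphi^-=\varphi^+$ elsewhere. Both sequences define continuous symmetric probability densities.

For a base kernel with Fourier coefficients $\lambda_\omega$,
$$\mathrm{MMD}^2(P_x,P_{x'})=\sum_\omega\lambda_\omega|\varphi(\omega)|^2\,|e(\omega\cdot x)-e(\omega\cdot x')|^2,$$
which proves claim 1. Even sign changes of Fourier coefficients preserve $\mathcal F$, which proves claim 2. Theorem 1 gives the rate for $P^+$, and Theorem 2 gives the upper bound for $P^-$.

For the remaining lower bound, let $T$ correspond to $P^-$ and let $N$ be a power of two. Take $f=b\operatorname{Re}E_N$ with $b=c_0N^{-s}$, so that $f\in\mathcal F$ for small $c_0$. By (14) and the decay outside $B_N$,
$$Tf(0)\gtrsim bN^{d/2-\beta}\asymp N^{-\kappa_0}.$$
Let every $\nu_x$ be the law of $b\cos2\pi U$, with $U$ uniform on $[0,1]$. Then $m_1=0$, and $f^k-m_k$ is $b^k$ times a fixed linear combination of the functions $E_{lN}$ with $0<|l|\le k$. Each of these has $\|TE_{lN}\|_2\lesssim N^{-\beta}$.

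Lemma 3 now applies with $\Gamma=\mathbb T^d$, $\delta\asymp N^{-s-\beta}$ and $K>\beta/s$. It gives $r_n^*\gtrsim N^{-\kappa_0}$ for $n\le cN^{2\kappa_0+d}$. ∎

### B.5 Proof for Theorem 4

Let $\mu$ be the scale of the gamma law and put $q=s+\beta$, so that $\kappa_0=q-\frac12$. We have $f=(1-\mu\partial)^\beta g$ and $\|g^{(q)}\|_2\lesssim1$. Equation (1) is solved by $v=(1+\mu\partial)^\beta u$, so a probe of $u$ only queries the support of $u$.

We run phased elimination on a grid of mesh $1/n$. The accuracy $\epsilon$ starts at a small constant and halves in each phase, staying above a constant multiple of $n^{-1/2}$. A phase estimates $g$ within $C\epsilon$ on the active set $\mathcal A$ and discards points whose estimates lie more than $2C\epsilon$ below the best. At logarithmic cost, all estimates succeed with probability at least $1-1/n$. On that event the best grid point survives, and every active point has gap $O(\epsilon)$. We now describe one phase and bound its regret.

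**Estimation on an interval.** Let $\mathcal P$ denote the polynomials of degree below $s$. Call an interval $I$ *resolved* if
$$|I|^{\beta-1/2}\min_{p\in\mathcal P}\|f-p\|_{L^2(I)}\le C_0\epsilon,$$
where $C_0$ is a large fixed constant. For the minimizing $p$, solve $(1-\mu\partial)^\beta w=f-p$ on $I$ with zero initial data. The Green function is $O(|I|^{\beta-1})$, so $\|w\|_\infty\lesssim\epsilon$. Moreover, $g-w$ lies in the $q$-dimensional space $\mathcal V=\ker\partial^s(1-\mu\partial)^\beta$.

Maximizing a determinant gives a barycentric spanner [19] of $\mathcal A\cap I$. It consists of at most $q$ points, and evaluation on $\mathcal V$ at any point of $\mathcal A\cap I$ is a combination of evaluations at these points with coefficients in $[-1,1]$. Sampling them $\tilde O(\epsilon^{-2})$ times estimates $g$ on $\mathcal A\cap I$ within $O(\epsilon)$. A resolved interval thus costs $\tilde O(1/\epsilon)$ regret.

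**Scales.** For a small constant $\upsilon>0$, choose dyadic lengths $h,h',H$ and numbers $\vartheta,t$ with
$$h^{q-1/2}\asymp\epsilon,\quad\vartheta=h^\upsilon,\quad h'\asymp h/\vartheta,\quad t=h^{2s}\vartheta^{2\beta-1},\quad H^{2s+1}\asymp\vartheta t.$$
For small $\upsilon$ we have $h'/H\to0$. By the Poincaré inequality, every cell of length $h$ is resolved.

Partition the circle into windows of length $H$. Call a window *crowded* if $\mathcal A$ meets more than a fraction $\vartheta$ of its $h$-cells. In the other windows, treat each occupied $h$-cell as above. There are at most $\vartheta/h$ such cells.

**Screening crowded windows.** Let $\chi_W$ be a cutoff as in Sec. 3.2. Choose $p_1,\dots,p_s\in\mathcal P$ so that the functions $\chi_Wp_i$ are orthonormal, and set
$$S_W=\min_{p\in\mathcal P}\|\chi_W(f-p)\|_2^2=\int\chi_W^2f^2-\sum_{i=1}^s\Big(\int\chi_W^2p_if\Big)^2.$$
The first integral has a probe with $\|v\|_1\lesssim H^{1-\beta}$. The others have size $O(H^{1/2})$ and probes with $\|v\|_1\lesssim H^{1/2-\beta}$, so it suffices to estimate them within $ctH^{-1/2}$. Hence $\tilde O(H^{2-2\beta}t^{-2})\le\tilde O(H^{-2\beta-4s})$ queries in $3W$ estimate $S_W$ within $t$.

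If the estimate is at most $2t$, then $S_W\le3t$. Every $h'$-cell of $W$ is then resolved, because $(h')^{\beta-1/2}t^{1/2}\asymp\epsilon$. We use these cells, of which there are $O(\vartheta/h)$ in total.

Otherwise $S_W>t$, and we use $h$-cells. The Poincaré inequality gives $\sum_WS_W\lesssim H^{2s}$. So this occurs in $O(H^{2s}/t)=O(\vartheta/H)$ windows, which contain $O(\vartheta/h)$ cells in total.

**Regret of screening.** A crowded window contains $q$ active points at mutual distances $\gtrsim\vartheta H$. On $3W$, the gap $\max g-g$ differs from a polynomial of degree below $q$ by at most $e_W=CH^{q-1/2}\|g^{(q)}\|_{L^2(3W)}$. Lagrange interpolation at the $q$ points bounds the gap throughout $3W$ by $O(\vartheta^{-q}(\epsilon+e_W))$. Cauchy–Schwarz gives $\sum_We_W\lesssim H^{q-1}$. The regret of the whole phase is therefore
$$\tilde O\Big(\frac{\vartheta}{h\epsilon}+\vartheta^{-q}H^{-2\beta-4s-1}\,\epsilon+\vartheta^{-q}H^{-\beta-3s-1}\Big).\tag{15}$$

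We compare each term with $(h\epsilon)^{-1}\asymp h^{-q-1/2}\asymp\epsilon^{-1-1/\kappa_0}$. At $\upsilon=0$ we have $H\asymp h^{2s/(2s+1)}$, and the second and third terms are polynomially smaller precisely when
$$\frac{2s(2\beta+4s+1)}{2s+1}<2q\qquad\text{and}\qquad\frac{2s(\beta+3s+1)}{2s+1}<q+\frac12.$$
These conditions reduce to $\beta>2s^2$ and $\beta>4s^2-\frac12$, and both hold. They persist for small $\upsilon>0$, and then the first term is polynomially smaller too. Hence (15) is $\tilde O(\epsilon^{-1-1/\kappa_0+c'})$ for some $c'\in(0,1/\kappa_0)$.

Stop at $\epsilon_n\asymp n^{-1/(2+1/\kappa_0-c')}$, or when the budget ends, and play any active point in the remaining rounds. Summing over phases gives $\mathbb ER_n=\tilde O(n\epsilon_n)$. By Proposition 1, $\sqrt{n\gamma_n}\asymp n^{1-1/(2+1/\kappa_0)}$, which is larger by a positive power of $n$. ∎
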